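\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\Pp}{\mathsf P}
\newcommand{\D}{\mathcal D}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Chaining functionals that are not expected suprema}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hu, Wang and Wu showed that the partition, measure and separation-tree
functionals of a family of distances are equivalent under a few deterministic
conditions. For regular canonical processes these functionals also give the
expected supremum. We show that the deterministic conditions do not imply any
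such representation. We measure the failure for families generated by a norm,
where the three functionals reduce to Talagrand's $\gamma_2$.

Consider the best factor within which the expected suprema of one process, of
arbitrary law and not necessarily linear, reproduce $\gamma_2$ on all finite
sets containing a fixed base point. For $\ell_p^d$ this factor is, up to
constants depending on $p$, equal to $d^{(2-p)/(4+2p)}$ if $1\le p\le2$ and to
$d^{1/4-1/(2p)}$ if $2\le p\le\infty$. In the second range the lower bound
holds for all non-decreasing submodular set functions. Among metric spaces
with at most $N$ points, the largest factor is of order $(\log N)^{1/3}$.
\end{abstract}

\maketitle

\section{Introduction and main results}

Let $\xi=(\xi_i)_{i\le d}$ have independent symmetric coordinates, and let
$T\subset\mathbb R^d$ be finite. For many laws of $\xi$, the order of
\[
\E\max_{t\in T}\langle\xi,t\rangle
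\]
is given by a chaining functional of $T$. This paper concerns the opposite
direction. We start from a chaining functional and look for a process whose
expected suprema it describes.

The passage from a process to a functional is due to Talagrand for Gaussian
variables \cite{T87} and for densities proportional to $\exp(-|x|^\alpha)$
\cite{T94}. Lata{\l}a \cite{Lat} treated regular log-concave tails, Lata{\l}a
and Tkocz \cite{LT} regular moments, and Bednorz and Lata{\l}a \cite{BL} random
signs. Arbitrary log-concave tails are covered in \cite{HWW2,BMM}, and a dual
formulation by trees in the regular case appears in \cite{HUW}.

Hu, Wang and Wu \cite{HWW} detached the deterministic part of this theory
from the random variables. They fix $r=2^{\kappa-3}$, a distance $d_0$, and a
non-decreasing family $(\varphi_j)_{j\in\mathbb Z}$ of symmetric,
translation-invariant functions of two vectors which vanish on the diagonal.
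Each $\varphi_j$ obeys the triangle inequality up to a factor $2$, and
$\varphi_j\le1$ wherever $d_0\le r^{-j}$. The balls
$B_j(c)=\{t:\varphi_j(0,t)\le c\}$ are required to satisfy
\[
aB_j(c)+bB_j(c)\subset(a+b)B_j(c),
\qquad
B_{j+1}(2^{n+\kappa})\subset\tfrac1{20}B_j(2^n)
\]
for $a,b\ge0$ and $n\ge0$. Under these hypotheses, \cite[Theorem~1.2]{HWW}
states that the separation-tree, measure and partition functionals are
equivalent:
\begin{equation}\label{eq:HWW}
\rho_\varphi(T)\asymp_r\mathcal M_\varphi(T)\asymp_r\gamma_\varphi(T).
\end{equation}
For the families built from regular log-concave tails,
\cite[Theorem~5.1]{HWW} identifies $\rho_\varphi(T)$, up to constants, with a
fourth quantity, $\E\sup_{t\in T}X_t$.

We ask whether such a fourth quantity can always be added to \eqref{eq:HWW}.
As in all the theorems above, one process has to serve for every $T$. The
answer is negative already for the simplest families. If $E$ is a real normed
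space, put
\begin{equation}\label{eq:family}
d_0(s,t)=\|s-t\|,
\qquad
\varphi_j(s,t)=r^{2j}\|s-t\|^2.
\end{equation}
Then $B_j(c)$ is the norm ball of radius $r^{-j}\sqrt c$, so all the
hypotheses hold once $\kappa\ge15$.

We now define the quantities that appear in our results. The relation
$a\lesssim b$ stands for $a\le Lb$ with a universal constant $L$, and
$a\asymp b$ for a two-sided estimate. Subscripts list the parameters on which
the constants may depend. Index sets $T$ are always finite and non-empty.

Put $N_0=1$ and $N_n=2^{2^n}$ for $n\ge1$. An increasing sequence
$(\mathcal A_n)_{n\ge0}$ of partitions of $T$ is admissible if
$|\mathcal A_n|\le N_n$. Write $A_n(t)$ for the cell containing $t$ and
$\Delta$ for the diameter. For $T$ in a metric space and $1\le\alpha\le2$, set
\[
\gamma_\alpha(T):=\min_{(\mathcal A_n)}\ \max_{t\in T}
\sum_{n\ge0}2^{n/\alpha}\Delta(A_n(t)),
\]
where the minimum is over admissible sequences. For the family
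\eqref{eq:family}, the functional $\gamma_\varphi$ is obtained from $\gamma_2$
by rounding each $2^{-n/2}\Delta(A_n(t))$ up to a power of $r$. Thus the three
quantities in \eqref{eq:HWW} are equivalent to $\gamma_2(T)$.

\begin{definition}\label{def:D}
Let $(M,d_0)$ be a metric space with a base point $o$, and put
\[
\Gamma(T):=\gamma_2(T\cup\{o\}).
\]
We denote by $\D(M)$ the infimum of all $D\ge1$ for which some real process
$(X_t)_{t\in M}$ satisfies
\begin{equation}\label{eq:D}
\Gamma(T)\le\E\max_{t\in T}|X_t|\le D\,\Gamma(T)
\qquad\text{for all finite non-empty }T\subset M.
\end{equation}
In a normed space the base point is the origin.
\end{definition}

No linearity, independence or increment condition is imposed on $X$. The
base point makes a representation easier to find. Indeed, suppose that
\begin{equation}\label{eq:unrooted}
\gamma_2(T)\le\E\max_{t\in T}X_t\le D\gamma_2(T)
\qquad\text{for all }T.
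\end{equation}
Then $\E X_o=0$, and the process $(X_t-X_o)_+$ satisfies \eqref{eq:D}. Our
lower bounds therefore apply to \eqref{eq:unrooted} as well, while our upper
bounds concern \eqref{eq:D} only. On two-point sets, \eqref{eq:unrooted} asks
for a bi-Lipschitz embedding into $L^1$, an obstruction unrelated to chaining.
In \eqref{eq:D}, sets of bounded size give no obstruction, since the
deterministic process $d_0(o,t)$ is correct up to a factor
$L\sqrt{\log(1+|T|)}$.

The majorizing-measure theorem gives $\D(\ell_2^d)\lesssim1$, and hence
$\D(\ell_p^d)\lesssim d^{|1/2-1/p|}$. Our first theorem gives the true order.
Recall that a set function $F$ is submodular if
$F(S\cup S')+F(S\cap S')\le F(S)+F(S')$. The function
$T\mapsto\E\max_{t\in T}|X_t|$, with value $0$ on the empty set, is
non-decreasing and submodular.

\begin{theorem}\label{m-1}
For $1\le p\le\infty$ and $d\ge1$,
\[
\D(\ell_p^d)\asymp_p
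\begin{cases}
d^{\frac{2-p}{4+2p}},&1\le p\le2,\\[1mm]
d^{\frac14-\frac1{2p}},&2\le p\le\infty.
\end{cases}
\]
The constants in the lower bounds are universal. For $p\ge2$, the lower bound
remains valid if the expected supremum in \eqref{eq:D} is replaced by an
arbitrary non-decreasing submodular set function.
\end{theorem}

In particular, $\D(\ell_1^d)\asymp d^{1/6}$ and
$\D(\ell_\infty^d)\asymp d^{1/4}$. Our second theorem determines the worst case
in terms of the number of points.

\begin{theorem}\label{m-2}
Let $N\ge2$. Every pointed metric space $M$ with at most $N$ points satisfies
\[
\D(M)\lesssim(\log N)^{1/3},
\]
and some $M\subset\ell_\infty^N$, with at most $N$ points and base point $0$,
satisfies the reverse estimate. Moreover, $\D(E)\lesssim d^{1/3}$ for every
$d$-dimensional normed space $E$.
\end{theorem}

In infinite dimensions, a representation forces the norm to be close to
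Euclidean.

\begin{corollary}\label{cor}
Let $E$ be an infinite-dimensional Banach space, let $\kappa\ge15$, and let
$\varphi$ be given by \eqref{eq:family}. Suppose that, for some process on
$E$, the quantities $\E\max_{t\in T}X_t$ and $\rho_\varphi(T)$ are equivalent
with constants independent of the finite set $T$. Then $E$ has type $p$ for
every $1\le p<2$ and cotype $q$ for every $q>2$. For $E=\ell_p$, such a process
exists if and only if $p=2$.
\end{corollary}

We know of no earlier study of $\D$. For one fixed $T$, it is classical that
$\gamma_2(T)$ is attained, up to a constant, by a process with subgaussian
increments \cite{T87,T90}, but that process depends on $T$. Representations of
a set function by expected ranges are the $L^1$-embeddings of diversities
considered by Bryant and Tupper \cite{BT}. General subadditive functions can
be far from submodular \cite{BDF}; those examples are not chaining
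functionals.

For the lower bounds we compare two random index sets. One is a small cluster
and the other is widely spread, yet on average no process is much larger on
the second than on the first. The comparison for $p>2$, between short diagonal
steps and long coordinate steps, follows the pattern of metric cotype
\cite{MN}. The other two comparisons use expansion, as do the lower bounds for
embeddings in \cite{LLR} and for near neighbor search in \cite{PTW}. For the
upper bounds in Theorem~\ref{m-1} we compose canonical processes with Mazur
maps, which have been used in a related way in \cite{BG}. The upper bounds in
Theorem~\ref{m-2} use a random hierarchy of partitions, an idea of Bartal
\cite{Bar}.

Section~\ref{2} collects the known results that we need and proves two
reductions. Sections~\ref{3} and~\ref{4} establish the lower and the upper
bounds of Theorem~\ref{m-1}. Theorem~\ref{m-2} is proved in Section~\ref{5} and
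Corollary~\ref{cor} in Section~\ref{6}.

\section{Classical results and basic reductions}\label{2}

When several norms are present, we write $\gamma_\alpha(T,\ell_q)$ to indicate
the one in use.

\begin{theorem}[Talagrand \cite{T87,T94}]\label{thm:Tal}
Let $1\le\alpha\le2$ and $1/\alpha+1/\alpha'=1$. If the $\xi_i$ are independent
with density proportional to $\exp(-|x|^\alpha)$, then, for
$T\subset\mathbb R^d$,
\[
\E\max_{t\in T}\langle\xi,t\rangle
\asymp_\alpha\gamma_2(T,\ell_2)+\gamma_\alpha(T,\ell_{\alpha'}).
\]
\end{theorem}

The case $\alpha=2$ is the majorizing-measure theorem. It applies to every
finite centered Gaussian family, equipped with its $L^2$ distance. We write
$g$ for a standard Gaussian vector and $\varepsilon$ for a vector of
independent symmetric signs.

\begin{theorem}[Bednorz--Lata{\l}a \cite{BL}]\label{thm:BL}
For $T\subset\mathbb R^d$, put
$b(T)=\E\max_{t\in T}\langle\varepsilon,t\rangle$. There are finite sets
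$T^1,T^2\subset\mathbb R^d$ with $T\subset T^1+T^2$ and
\[
\max_{t\in T^1}\|t\|_1+\gamma_2(T^2,\ell_2)\lesssim b(T).
\]
\end{theorem}

We use two further standard estimates. If a process $(Z_t)_{t\in T}$ vanishes
at some point of $T$, then every admissible sequence gives
\begin{equation}\label{eq:moment-chain}
\E\max_{t\in T}|Z_t|\lesssim
\max_{t\in T}\sum_{n\ge0}\ \max_{s,s'\in A_n(t)}\|Z_s-Z_{s'}\|_{L^{2^n}};
\end{equation}
see \cite{LT}. If $\zeta$ is one of the vectors $\xi$, $g$, $\varepsilon$, then
\begin{equation}\label{eq:var}
\Var\Bigl(\max_{t\in T}|\langle\zeta,t\rangle|\Bigr)
\lesssim\max_{t\in T}\|t\|_2^2.
\end{equation}
This follows from the Efron--Stein inequality for signs, and from the
tensorized Poincar\'e inequality in the other cases; see
\cite[Chapter~3]{BLM}.

The functional $\gamma_2$ is non-decreasing under inclusion, a $K$-Lipschitz
map increases it by a factor at most $K$, and
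\[
\Gamma(T)\asymp\max_{t\in T}d_0(o,t)+\gamma_2(T).
\]
The following properties are also well known.

\begin{lemma}\label{lem:basic}
Let $1\le\alpha\le2$.
\begin{enumerate}[label=(\roman*)]
\item We have $\gamma_2(T)\lesssim\Delta(T)\sqrt{\log|T|}$. If distinct points
of $T$ are at distance at least $a$, then $\gamma_2(T)\gtrsim a\sqrt{\log|T|}$.
\item If $\mathcal B_n$, $n\ge0$, are partitions of $T$, not necessarily
nested, with $|\mathcal B_n|\le\exp(6\cdot2^n)$, then
\[
\gamma_\alpha(T)\lesssim\Delta(T)+
\max_{t\in T}\sum_{n\ge0}2^{n/\alpha}\Delta(B_n(t)).
\]
\item In a $d$-dimensional normed space,
$\gamma_\alpha(T)\lesssim d^{1/\alpha-1/2}\gamma_2(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use the trivial partition while $N_n<|T|$ and singletons afterwards.
Conversely, if $N_n<|T|$, some cell of $\mathcal A_n$ contains two points.

For (ii), the common refinement of $\mathcal B_0,\ldots,\mathcal B_n$ has at
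most $N_{n+5}$ cells. Use it at level $n+5$, and use $\{T\}$ at the first five
levels.

For (iii), take $(\mathcal A_n)$ optimal for $\gamma_2$, and let $k$ be the
largest integer with $2^k\le d$. Put $\mathcal B_n=\mathcal A_n$ for $n\le k$.
For $n>k$, the volume bound splits each $A\in\mathcal A_k$ into at most
$3^de^{2^n}$ sets of diameter at most $2e^{-2^n/d}\Delta(A)$. In (ii), these
levels contribute at most
$Ld^{1/\alpha}\Delta(A_k(t))\lesssim d^{1/\alpha-1/2}\gamma_2(T)$. At the other
levels, $2^{n/\alpha}\le d^{1/\alpha-1/2}2^{n/2}$.
\end{proof}

Our first reduction gives lower bounds. Call a random non-empty subset $C$ of
a finite set $V$ \emph{$m$-hitting} if, with $\mu$ the uniform probability on
$V$,
\[
\Pp(C\cap S\ne\emptyset)\ge\tfrac18\min\{1,m\mu(S)\}
\qquad\text{for all }S\subset V.
\]

\begin{lemma}\label{lem:hit}
Let $V\subset M$ be finite, let $C\subset V$ be $m$-hitting, and let $U$ consist
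of $m$ independent uniform points of $V$. Then
\[
\E\Gamma(U)\le8\D(M)\,\E\Gamma(C).
\]
\end{lemma}

\begin{proof}
By the union bound,
$\Pp(U\cap S\ne\emptyset)\le8\Pp(C\cap S\ne\emptyset)$ for every $S\subset V$.
Let $X$ satisfy \eqref{eq:D} and be independent of $U$ and $C$. Given $X$, take
$S=\{t\in V:|X_t|>u\}$ and integrate over $u>0$. Averaging over $X$ gives
\[
\E\Gamma(U)\le\E\max_{t\in U}|X_t|
\le8\E\max_{t\in C}|X_t|\le8D\,\E\Gamma(C).\qedhere
\]
\end{proof}

The second reduction allows us to construct a process on one ball at a time.

\begin{lemma}\label{lem:shell}
Let $D\ge1$. Suppose that for every $R>0$ there is a non-negative process $Y^R$
on $\{t\in M:d_0(o,t)\le R\}$ such that, for all $T$ in this ball,
\begin{equation}\label{eq:shell}
\gamma_2(T)\le\E\max_{t\in T}Y^R_t,
\qquad
\E\Bigl(\max_{t\in T}Y^R_t-D\gamma_2(T)\Bigr)_+\le DR.
\end{equation}
Then $\D(M)\lesssim D$.
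\end{lemma}

\begin{proof}
Put $X_o=0$, and put $X_t=2^i+Y_t^{2^i}$ on the shell
$2^{i-1}<d_0(o,t)\le2^i$, $i\in\mathbb Z$. Fix $T\ne\{o\}$. Let $T_i$ be its
non-empty intersections with the shells, and let $k$ be the largest index that
occurs. Then $2^k\le2\Gamma(T)$ and
\[
\max_{t\in T}X_t\le2^k+D\Gamma(T)+
\sum_i\Bigl(\max_{t\in T_i}Y_t^{2^i}-D\gamma_2(T_i)\Bigr)_+.
\]
Hence $\E\max_{t\in T}X_t\le7D\Gamma(T)$.

For the other direction, choose an optimal admissible sequence for each $T_i$.
Let $\mathcal B_n$ consist of the level-$n$ cells of the sets $T_i$ with
$i>k-n$, together with one cell containing the rest of $T\cup\{o\}$. That cell
has diameter at most $2^{k-n+1}$, and $|\mathcal B_n|\le nN_n+1$. By
Lemma~\ref{lem:basic}(ii),
\[
\Gamma(T)\lesssim2^k+\max_i\gamma_2(T_i)\lesssim\E\max_{t\in T}X_t.
\]
It remains to multiply $X$ by a constant.
\end{proof}

In a normed space, one radius $R$ suffices by homogeneity. Since
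$\E(Z-\E Z)_+\le\sqrt{\Var Z}$, the bound $\D(\ell_p^d)\lesssim_pD$ will follow
from a non-negative process $Y$ on the ball of radius $R$ with
\begin{equation}\label{eq:local}
\gamma_2(T)\lesssim_p\E\max_{t\in T}Y_t\lesssim_pD\bigl(R+\gamma_2(T)\bigr),
\qquad
\Var\Bigl(\max_{t\in T}Y_t\Bigr)\lesssim_pD^2R^2.
\end{equation}

\section{Random index sets and the lower bounds in Theorem~\ref{m-1}}\label{3}

\subsection{Coordinate rectangles}

After averaging over translations, a submodular function of a rectangle is
concave in each side length. We show that for $p>2$ the functional $\Gamma$ is
far from having this property.

\begin{proposition}\label{prop:lower-large}
Let $2\le p\le\infty$, and let $F$ be a non-decreasing submodular function on
the finite subsets of $\ell_p^d$. If $\Gamma\le F\le D\Gamma$ on non-empty sets,
then $D\gtrsim d^{1/4-1/(2p)}$.
\end{proposition}

\begin{proof}
Put $h=2\lceil\sqrt d\rceil$ and define $\chi:\mathbb Z^d\to[0,1/2]^d$ by
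$\chi(x)_i=\operatorname{dist}(x_i/h,\mathbb Z)$. The function
$S\mapsto F(\chi(S))$ is submodular, because
$\chi(S\cap S')\subset\chi(S)\cap\chi(S')$ and $F$ is non-decreasing. Let $x$ be
uniform on $\{0,\ldots,h-1\}^d$. For a vector $u$ of non-negative integers, set
\[
Q(u):=\prod_{i\le d}\{0,\ldots,u_i\},
\qquad
\Psi(u):=\E F\bigl(\chi(x+Q(u))\bigr).
\]
The rectangles $Q(u+e_i)$ and $e_i+Q(u+e_i)$ have union $Q(u+2e_i)$ and
intersection $e_i+Q(u)$. Since $\chi$ is periodic, submodularity gives
\[
\Psi(u+2e_i)+\Psi(u)\le2\Psi(u+e_i).
\]
Let $\delta_1,\ldots,\delta_d$ be independent $\{0,1\}$-valued variables with
mean $1/h$. Applying Jensen's inequality in one coordinate at a time, we obtain
\begin{equation}\label{eq:jensen}
\E\Psi(h\delta_1,\ldots,h\delta_d)\le\Psi(1,\ldots,1).
\end{equation}

The set $\chi(x+Q(1,\ldots,1))$ has at most $2^d$ points and diameter at most
$d^{1/p}/h$, and it lies in the ball of radius $d^{1/p}$. By
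Lemma~\ref{lem:basic}(i),
\begin{equation}\label{eq:small-box}
\Psi(1,\ldots,1)\lesssim Dd^{1/p}\bigl(1+\sqrt d/h\bigr)\lesssim Dd^{1/p}.
\end{equation}

Now put $k=\sum_i\delta_i$. The set $\chi(x+Q(h\delta))$ contains an isometric
copy of $\{0,1/2\}^k$. By Hoeffding's inequality, a Hamming ball of radius $k/4$
occupies a fraction at most $e^{-k/8}$ of this cube. A greedy choice therefore
gives at least $e^{k/8}$ points, any two of which differ in more than $k/4$
coordinates. By Lemma~\ref{lem:basic}(i),
\[
\Psi(h\delta)\gtrsim k^{1/p+1/2}.
\]
We have $\E k\ge\sqrt d/4$ and $\E k^2\le(\E k)^2+\E k\le5(\E k)^2$. The
Paley--Zygmund inequality gives $\Pp(k\ge\sqrt d/8)\ge1/20$. Thus the left side
of \eqref{eq:jensen} is at least a constant times $d^{1/(2p)+1/4}$. Comparison
with \eqref{eq:small-box} finishes the proof.
\end{proof}

\subsection{Noisy copies of a point}

For $p\le2$ we work on $V=\{-1,1\}^d$, a group under coordinatewise
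multiplication, with uniform measure $\mu$. Let $0<\eta\le1/2$, let $x$ have law
$\mu$, and let $\zeta\in V$ be independent of $x$, with independent coordinates
and $\Pp(\zeta_i=-1)=\eta$. Borell's reverse hypercontractive inequality implies
\begin{equation}\label{eq:reverse}
\Pp(x\in S',\ x\zeta\in S)\ge\bigl(\mu(S)\mu(S')\bigr)^{1/(2\eta)},
\qquad S,S'\subset V;
\end{equation}
see \cite[Section~3]{MORSS}.

\begin{lemma}\label{lem:noise}
Let $m\ge1$, $\tau=(4m)^{-1/(2\eta)}$ and $m'=\lceil1/\tau\rceil$. Let
$\zeta^1,\ldots,\zeta^{m'}$ be copies of $\zeta$, independent of each other and
of $x$. Then $C=\{x\zeta^l:l\le m'\}$ is $m$-hitting.
\end{lemma}

\begin{proof}
Suppose first that $\mu(S)\ge1/(2m)$, and put
$S'=\{y:\Pp(y\zeta\in S)<\tau\}$. The left side of \eqref{eq:reverse} is less
than $\tau$. If $\mu(S')\ge1/2$, the right side would be at least $\tau$. Hence
$\mu(S')<1/2$, and
\[
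\Pp(C\cap S\ne\emptyset)\ge\tfrac12\bigl(1-(1-\tau)^{m'}\bigr)\ge\tfrac14.
\]

Suppose next that $0<\mu(S)<1/(2m)$, and put
$l=\lceil1/(m\mu(S))\rceil\le2/(m\mu(S))$. The union of $l$ independent uniform
translates of $S$ has expected measure at least $1-e^{-1/m}\ge1/(2m)$. Fix
translates whose union has at least this measure, and apply the first case to
the union. The law of $C$ is translation invariant, so
$l\,\Pp(C\cap S\ne\emptyset)\ge1/4$, as required.
\end{proof}

\begin{proposition}\label{prop:lower-small}
For $1\le p\le2$ we have $\D(\ell_p^d)\gtrsim d^{(2-p)/(4+2p)}$.
\end{proposition}

\begin{proof}
Since $\D\ge1$, we may assume that $d$ exceeds a universal constant. Put
\[
\eta=d^{-p/(2+p)},
\qquad
k=\eta^2d=d^{(2-p)/(2+p)},
\qquad
m=\lceil e^k\rceil.
\]
Then $\eta\le d^{-1/3}$ and $1\le k\le d^{1/3}$. Take $C$ from
Lemma~\ref{lem:noise}, and note that $\log m'\lesssim k/\eta=\eta d$. If $W_l$ is
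the number of negative coordinates of $\zeta^l$, then
\[
\E\max_{l\le m'}W_l\le\log\bigl(m'\E e^{W_1}\bigr)
\le\log m'+(e-1)\eta d\lesssim\eta d.
\]
By Jensen's inequality, $\E\Delta(C)\lesssim(\eta d)^{1/p}$. Hence
\[
\E\Gamma(C)\lesssim d^{1/p}+(\eta d)^{1/p+1/2}=2d^{1/p}.
\]

Let $U$ consist of $m$ independent uniform points. With probability at least
$1-m^2e^{-d/8}\ge1/2$, any two of them differ in at least $d/4$ coordinates.
Therefore $\E\Gamma(U)\gtrsim d^{1/p}\sqrt k$, and Lemma~\ref{lem:hit} gives
$\D(\ell_p^d)\gtrsim\sqrt k$.
\end{proof}

\section{Canonical processes and the upper bounds in Theorem~\ref{m-1}}\label{4}

In this section, functionals and diameters refer to the $\ell_p$ norm unless
another norm is indicated.

\subsection{The case $p>2$}

We use one process for the levels $2^n\le\sqrt d$ and another for the remaining
levels.

\begin{proposition}\label{prop:upper-large}
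For $2<p\le\infty$ we have $\D(\ell_p^d)\lesssim_pd^{1/4-1/(2p)}$.
\end{proposition}

\begin{proof}
We verify \eqref{eq:local} with $R=1$. Put
\[
\theta=\frac12-\frac1p,
\qquad
D=d^{\theta/2},
\qquad
\frac1\alpha=\frac12+\theta,
\qquad
\eta=d^{-1/(2p)}.
\]
Thus $\alpha'=p$. Let $\xi$ be the vector in Theorem~\ref{thm:Tal}. For
$p<\infty$, let $\Phi(t)_i=\operatorname{sgn}(t_i)|t_i|^{p/2}$ be the Mazur map.
For $p=\infty$, all terms containing $\Phi$ are to be omitted below. Define
\[
Y_t:=D+\max\bigl\{D|\langle g,\Phi(t)\rangle|,\
D^{-1}|\langle\xi,t\rangle|\bigr\},
\qquad\|t\|_p\le1.
\]
For $p<\infty$, each coordinate satisfies
\[
|s_i-t_i|^{p/2}\lesssim_p|\Phi(s)_i-\Phi(t)_i|
\lesssim_p(|s_i|+|t_i|)^{p/2-1}|s_i-t_i|.
\]
On the unit ball, H\"older's inequality therefore gives
\begin{equation}\label{eq:mazur}
\|s-t\|_p^{p/2}\lesssim_p\|\Phi(s)-\Phi(t)\|_2\lesssim_p\|s-t\|_p.
\end{equation}

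Apply Theorem~\ref{thm:Tal} to $T\cup\{0\}$ and to its image under $\Phi$. Using
symmetry, \eqref{eq:mazur}, the inequality $\|t\|_2\le d^\theta\|t\|_p$, and
Lemma~\ref{lem:basic}(iii), we get
\[
\E\max_{t\in T}|\langle g,\Phi(t)\rangle|\lesssim_p\Gamma(T),
\qquad
\E\max_{t\in T}|\langle\xi,t\rangle|\lesssim_pd^\theta\Gamma(T)=D^2\Gamma(T).
\]
This is the upper bound on the mean in \eqref{eq:local}. The variance of the
maximum of two variables is at most the sum of their variances. Since
$\|\Phi(t)\|_2\le1$ and $\|t\|_2\le D^2$, the variance bound follows from
\eqref{eq:var}.

It remains to bound the mean from below. For $p<\infty$ we have
$\eta^{1-p/2}=D$. Considering the cases $\|s-t\|_p\le\eta$ and $\|s-t\|_p>\eta$,
we deduce from \eqref{eq:mazur} that
\[
\|s-t\|_p\lesssim_p\eta+D\|\Phi(s)-\Phi(t)\|_2.
\]
For $p=\infty$ this is immediate, since $\eta=1$.

If $2^n\le\sqrt d$, let $\mathcal B_n$ be the pullback of an optimal partition
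for $\gamma_2(\Phi(T),\ell_2)$, or $\{T\}$ if $p=\infty$. If $2^n>\sqrt d$, take
$\mathcal B_n$ from an optimal sequence for $\gamma_\alpha(T)$; at these levels
$2^{n/2}\le D^{-1}2^{n/\alpha}$. Since $\eta d^{1/4}=D$,
Lemma~\ref{lem:basic}(ii) and Theorem~\ref{thm:Tal} give
\[
\gamma_2(T)\lesssim_pD+D\gamma_2(\Phi(T),\ell_2)+D^{-1}\gamma_\alpha(T)
\lesssim_p\E\max_{t\in T}Y_t.\qedhere
\]
\end{proof}

\subsection{The case $p<2$}

Here we use a Bernoulli process. We first record a consequence of
Theorem~\ref{thm:BL}.

\begin{lemma}\label{lem:bern}
If $1<q<2$ and $T\subset\mathbb R^d$, then
$\gamma_2(T,\ell_q)\lesssim_qd^{1/q-1/2}b(T)$.
\end{lemma}

\begin{proof}
By Sch\"utt's theorem \cite{Sch}, the unit ball of $\ell_1^d$ is covered by $2^k$
balls of $\ell_q^d$ of radius $a_k$, where
\[
a_k\lesssim_q
\begin{cases}
\bigl(k^{-1}\log(1+d/k)\bigr)^{1-1/q},&1\le k\le d,\\
2^{-k/d}d^{1/q-1},&k>d.
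\end{cases}
\]
Since $q<2$, we have $\sum_n2^{n/2}a_{2^n}\lesssim_qd^{1/q-1/2}$. For each
$t\in T$, fix a decomposition $t=t^1+t^2$ given by Theorem~\ref{thm:BL}. At
level $n$, cover $T^1$ by $2^{2^n}$ balls of radius $Lb(T)a_{2^n}$. Classify $t$
by the first ball containing $t^1$ and by the cell of $t^2$ in an optimal
sequence for $\gamma_2(T^2,\ell_2)$. Now use Lemma~\ref{lem:basic}(ii) and
$\|\cdot\|_q\le d^{1/q-1/2}\|\cdot\|_2$.
\end{proof}

\begin{proposition}\label{prop:upper-small}
For $1\le p<2$ we have $\D(\ell_p^d)\lesssim_pd^{(2-p)/(4+2p)}$.
\end{proposition}

\begin{proof}
Put
\[
R=d^{1/p},
\qquad
\theta=\frac1p-\frac12,
\qquad
\sigma=\frac1{1+\theta}=\frac{2p}{2+p},
\qquad
D=d^\theta R^{\sigma-1}=d^{\frac{2-p}{4+2p}}.
\]
We have $p/2<\sigma<1$. Let $\beta$ be the midpoint of $(p/2,\sigma)$, and let
$\psi$ be the odd function with $\psi(y)=\min\{y,y^\beta\}$ for $y\ge0$. We apply
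$\psi$ to vectors coordinatewise, and verify \eqref{eq:local} for
\[
Y_t:=d^\theta|\langle\varepsilon,\psi(t)\rangle|,
\qquad\|t\|_p\le R.
\]

We begin with the lower bound. Since
$\psi'(y)\ge\beta\max\{1,|y|\}^{\beta-1}$ almost everywhere,
\[
|s_i-t_i|\le\beta^{-1}(1+|s_i|+|t_i|)^{1-\beta}|\psi(s_i)-\psi(t_i)|.
\]
The vector $(1+|s_i|+|t_i|)_{i\le d}$ has $\ell_p$ norm at most $3R$. Put
$q=p/\beta\in(1,2)$. By H\"older's inequality,
\[
\|s-t\|_p\lesssim R^{1-\beta}\|\psi(s)-\psi(t)\|_q
=d^{1/p-1/q}\|\psi(s)-\psi(t)\|_q.
\]
Lemma~\ref{lem:bern} now gives
$\gamma_2(T)\lesssim_pd^\theta b(\psi(T))\le\E\max_{t\in T}Y_t$.

For the upper bound, we claim that for all $s,t$ and $u\ge1$,
\begin{equation}\label{eq:moments}
\|\langle\varepsilon,\psi(s)-\psi(t)\rangle\|_{L^u}
\le4u\,\psi\bigl(u^{-1/p}\|s-t\|_p\bigr).
\end{equation}
Let $s\ne t$, $y_i=|s_i-t_i|$ and $a=u^{-1/p}\|s-t\|_p$. Since $\psi$ is odd,
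increasing, and concave on $[0,\infty)$, we have
$|\psi(s_i)-\psi(t_i)|\le2\psi(y_i)$. On $(0,\infty)$, the function
$\psi(y)/y^p$ is non-increasing and $\psi(y)^2/y^p$ is non-decreasing. As
$\sum_iy_i^p=ua^p$, it follows that
\[
\sum_{y_i>a}\psi(y_i)\le u\psi(a),
\qquad
\sum_{y_i\le a}\psi(y_i)^2\le u\psi(a)^2.
\]
Use the triangle inequality on the first group of coordinates and Khintchine's
inequality, with constant $\sqrt u$, on the second. This proves
\eqref{eq:moments}.

Put $G=R+\Gamma(T)$. In an optimal admissible sequence for $T\cup\{0\}$, the
cells at level $n$ have diameter at most $2^{-n/2}G$. By
\eqref{eq:moment-chain} and \eqref{eq:moments},
\[
d^{-\theta}\,\E\max_{t\in T}Y_t
\lesssim\sum_{n\ge0}2^n\psi(2^{-n/\sigma}G)
=\sum_{n\ge0}\min\bigl\{2^{-n\theta}G,\ 2^{n(1-\beta/\sigma)}G^\beta\bigr\}.
\]
The first expression in the minimum decreases geometrically and the second
increases geometrically. Both equal $G^\sigma$ when $2^n=G^\sigma$. Since
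$G\ge R$, we conclude that
\[
\E\max_{t\in T}Y_t\lesssim_pd^\theta G^\sigma\le DG
\lesssim D\bigl(R+\gamma_2(T)\bigr).
\]
Finally, \eqref{eq:moments} with $u=2$ and $s=0$ gives
$\|\psi(t)\|_2\le8R^\beta\le8R^\sigma$. As $d^\theta R^\sigma=DR$, the variance
bound follows from \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{m-1}]
The lower bounds are Propositions~\ref{prop:lower-large}
and~\ref{prop:lower-small}. The upper bounds are
Propositions~\ref{prop:upper-large} and~\ref{prop:upper-small} for $p\ne2$, and
Theorem~\ref{thm:Tal} for $p=2$.
\end{proof}

\section{Expanders, random partitions and the proof of Theorem~\ref{m-2}}
\label{5}

\subsection{The lower bound}

There is a universal $\lambda>1$ such that, for every large even $N$, some
$3$-regular graph on $N$ vertices has the following property: if a set $S$ has
at most $N/2$ vertices, then at least $\lambda|S|$ vertices lie within distance
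one of $S$. See \cite{HLW}. The diameter of such a graph is at most $L\log N$.

\begin{proposition}\label{prop:expander}
Let $M$ be such a graph, with its path metric and any base point. Then
$\D(M)\gtrsim(\log N)^{1/3}$.
\end{proposition}

\begin{proof}
We may assume that $N$ is large. Put $k=\lceil(\log N)^{2/3}\rceil$ and
$m=\lceil\lambda^k\rceil$. Let $C$ be the ball of radius $k$ about a uniform
vertex. It meets $S$ exactly when its center is within distance $k$ of $S$.
Hence
\[
\Pp(C\cap S\ne\emptyset)\ge\min\{1/2,\lambda^k\mu(S)\},
\]
and $C$ is $m$-hitting. Since $|C|\le4^k$ and $\Delta(C)\le2k$,
\[
\Gamma(C)\lesssim\log N+k^{3/2}\lesssim\log N.
\]
A ball of radius $\frac12\log_4N$ has at most $\sqrt N$ vertices. So, with
probability at least $1-m^2/\sqrt N\ge1/2$, a sample $U$ of $m$ independent
uniform vertices is separated at this distance. Thus
$\E\Gamma(U)\gtrsim\sqrt k\log N$, and Lemma~\ref{lem:hit} gives
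$\D(M)\gtrsim\sqrt k$.
\end{proof}

\subsection{Random partitions}

From now on, $M$ is either a pointed metric space with $N\ge2$ points or a
$d$-dimensional normed space. Put $H=\log(2N)$ in the first case and $H=d$ in the
second. Fix $R>0$, and let $M_R$ be the ball of radius $R$ about $o$.

The next lemma combines the rounding scheme of Kleinberg and Tardos \cite{KT}
with the ball carving of \cite{CCGGP} and with exponential weights, as in
\cite{MPX}.

\begin{lemma}\label{lem:partition}
For every $a>0$, there is a random partition of $M_R$ into countably many cells
of diameter at most $a$ with the following property. Each finite set of
diameter $\delta\le a/4$ meets, on average, at most $\exp(8H\delta/a)$ cells.
\end{lemma}

\begin{proof}
In the normed case, let $\nu$ be the uniform probability on the ball of radius
$R+a$, and let $w_t$ be the indicator of the ball of radius $a/2$ about $t$. In
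the finite case, let $\nu$ be uniform on $M$, and put
\[
w_t(y):=\Bigl(e^{-2Hd_0(t,y)/a}-\frac1{2N}\Bigr)_+.
\]
Take independent pairs $(y_i,\omega_i)$, $i\ge1$, whose law is the product of
$\nu$ and the uniform measure on $[0,1]$. Label $t$ by the first $i$ with
$\omega_i<w_t(y_i)$, and partition $M_R$ by the labels. All points with label
$i$ lie within distance $a/2$ of $y_i$.

Let $A$ be a finite set of diameter $\delta\le a/4$, and put
$\overline w=\max_{t\in A}w_t$ and $\underline w=\min_{t\in A}w_t$. A label $i$
can occur in $A$ only if $\omega_i<\overline w(y_i)$. Once
$\omega_i<\underline w(y_i)$, every point of $A$ has a label. The number of
labels in $A$ is therefore bounded by a geometric variable with mean
\[
\int\overline w\,d\nu\Big/\int\underline w\,d\nu.
\]
In the normed case, this ratio is at most
\[
\Bigl(\frac{a/2+\delta}{a/2-\delta}\Bigr)^d\le(1+8\delta/a)^d.
\]
In the finite case, put $z=e^{2H\delta/a}\le\sqrt{2N}\le N$. The triangle
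inequality gives $\overline w\le z\underline w+(z-1)/(2N)$. Evaluating
$\underline w$ at a point of $A$ gives
$\sum_y\underline w(y)\ge1/z-1/(2N)\ge1/(2z)$. Hence the ratio is at most
$z+z(z-1)=e^{4H\delta/a}$.
\end{proof}

\begin{proposition}\label{prop:general}
In both cases, $\D(M)\lesssim H^{1/3}$.
\end{proposition}

\begin{proof}
Put $D=H^{1/3}\ge1$ and $a_j=2^{1-j}R$ for $j\ge0$. Take independent partitions
from Lemma~\ref{lem:partition} at the scales $a_1,a_2,\ldots$. Let
$\mathcal Q_j$ be the common refinement of the first $j$ of them, with
$\mathcal Q_0=\{M_R\}$. Attach an independent standard Gaussian variable
$g_{j,Q}$ to each $j$ and $Q\in\mathcal Q_j$, and set
\[
Z_t:=\sum_{j\ge0}a_jg_{j,Q_j(t)}.
\]
Given the partitions, $Z$ is Gaussian with variances at most $LR^2$. Let $d_Z$
be its $L^2$ distance. If $s\ne t$, and $j$ is the last index for which they
share a cell of $\mathcal Q_j$, then
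\[
d_0(s,t)\le a_j,
\qquad
d_Z(s,t)^2=2\sum_{i>j}a_i^2=\tfrac23a_j^2.
\]
Thus $d_Z\ge d_0/2$, and the cells of $\mathcal Q_j$ have $d_Z$-diameter at most
$a_j$. By the majorizing-measure theorem, for $T\subset M_R$,
\begin{equation}\label{eq:Z-lower}
\E\max_{t\in T}|Z_t|\gtrsim\gamma_2(T).
\end{equation}

For the upper estimate, take $(\mathcal A_n)$ optimal for $\gamma_2(T)$. Let
$n_0$ be the least integer with $2^{n_0}\ge D^2$. For $n\ge n_0$, we refine
$\mathcal A_n$ to a random partition $\mathcal B_n$. Singletons are kept. If
$A\in\mathcal A_n$ has diameter $\delta>0$, let $j$ be the largest index with
$a_j\ge4D\delta$, or $j=0$ if there is none, and split $A$ by $\mathcal Q_j$.
The pieces have $d_Z$-diameter at most $a_j\le8D\delta$. If $j=0$, there is one
piece. Otherwise, by independence, their expected number is at most
\[
\prod_{i=1}^j\exp(8H\delta/a_i)\le\exp(16H\delta/a_j)
\le\exp(4D^2)\le\exp(4\cdot2^n).
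\]
Hence $\E|\mathcal B_n|\le\exp(5\cdot2^n)$.

Let $n_1\ge n_0$ be the least integer such that
$|\mathcal B_n|\le\exp(6\cdot2^n)$ for all $n\ge n_1$. By Markov's inequality,
$\Pp(n_1=n+1)\le e^{-2^n}$ for $n\ge n_0$. Therefore $\E2^{n_1/2}\lesssim D$.
Using $\{T\}$ at the levels below $n_1$, we obtain from
Lemma~\ref{lem:basic}(ii) that
\[
\gamma_2(T,d_Z)\lesssim2^{n_1/2}R+D\gamma_2(T).
\]
Given the partitions, the mean of $\max_{t\in T}|Z_t|$ is thus at most a
constant times the right side. Its variance is at most $LR^2$ by
\eqref{eq:var}. Averaging over the partitions gives
\[
\E\Bigl(\max_{t\in T}|Z_t|-LD\gamma_2(T)\Bigr)_+
\lesssim R\,\E2^{n_1/2}\lesssim DR.
\]
Together with \eqref{eq:Z-lower}, this shows that a constant multiple of $|Z|$
satisfies \eqref{eq:shell} with $LD$ in place of $D$. Lemma~\ref{lem:shell}
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{m-2}]
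Both upper bounds are given by Proposition~\ref{prop:general}. For the lower
bound, we may assume that $N$ is large and even. The map
$t\mapsto(d_0(t,y)-d_0(o,y))_{y\in M}$ embeds the graph of
Proposition~\ref{prop:expander} isometrically in $\ell_\infty^N$ and sends $o$ to
the origin.
\end{proof}

\section{The infinite-dimensional case}\label{6}

\begin{proof}[Proof of Corollary~\ref{cor}]
By \eqref{eq:HWW}, a multiple of the process satisfies \eqref{eq:unrooted} for
some finite $D$. Hence $\D(E)<\infty$. Let $p_E$ be the supremum of the types of
$E$, and $q_E$ the infimum of its cotypes. The Maurey--Pisier theorem \cite{MP}
states that, for $p\in\{p_E,q_E\}$ and every $d$, the space $E$ has a subspace
$2$-isomorphic to $\ell_p^d$. Restriction to this subspace gives
$\D(\ell_p^d)\le2\D(E)$ for all $d$. By Theorem~\ref{m-1}, this forces $p=2$.

The same restriction argument excludes $E=\ell_p$ for $p\ne2$. For $E=\ell_2$,
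the canonical Gaussian process has the required property.
\end{proof}

\begin{remark}
Two questions are left open. Theorems~\ref{m-1} and~\ref{m-2} place the largest
value of $\D(E)$ over $d$-dimensional normed spaces between $d^{1/4}/L$ and
$Ld^{1/3}$, and we do not know its order. We also do not know whether a Banach
space with $\D(E)<\infty$ must be isomorphic to a Hilbert space.
\end{remark}

\end{document}
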